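# How explosive a trend can the boosted HP filter follow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting the Hodrick–Prescott (HP) filter recovers an autoregressive trend with root $e^{c/n}$ when $c$ is fixed and the number of iterations $m$ diverges. We find how far this extends to mildly explosive roots, with $c\to\infty$ and $c=o(n)$. Consistency refers to the largest relative error after a fixed initial fraction $r$ of the sample. Under the penalty $\lambda=\mu n^4$ it has a sharp threshold at $m=\kappa\mu(1-r)c^5$, where $\kappa\approx29.07$, and the lower bound covers every data-driven stopping rule. If $c\gg n^{4/5}$, a consistent boosted filter must assign the whole cycle to the trend, although one retuned HP pass is consistent with $o(n)$ degrees of freedom. For roots $\exp(n^{-\alpha})$ with $0<\alpha<1$, uncapped BIC stopping is consistent exactly when $\alpha>3/5$. The cause is an end effect that boosting carries into the sample.

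## 1 Introduction

Trend-cycle filters are now run automatically on large collections of economic series, often without preliminary transformation. Some of these series, such as asset prices in a boom, grow explosively. It is therefore useful to know how much growth an automated filter can absorb, and what goes wrong beyond that point.

Write the observations as $x_t=f_t+\psi_t$ for $t=1,\dots,n$, with trend $f_t$ and cycle $\psi_t$. The filter of Hodrick and Prescott (1997) estimates the trend by minimizing
$$\sum_{t=1}^n(x_t-f_t)^2+\lambda\sum_{t=3}^n(\Delta^2f_t)^2 .$$
Phillips and Jin (2021) argue that the rate $\lambda=\mu n^4$ describes common practice, and that at this rate part of a stochastic trend stays in the residual. Phillips and Shi (2021, hereafter PS) respond by filtering the residual repeatedly, in the manner of $L_2$-boosting (Bühlmann and Yu, 2003). Their boosted filter (bHP) recovers unit root trends as the number of passes $m$ diverges. Biswas, Sabzikar and Phillips (2022) treat long range dependence.

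Mei, Phillips and Shi (2022, hereafter MPS) add higher order integration and local unit roots $\rho=e^{c/n}$ with fixed $c$. Their main tool is a lemma showing that the doubly infinite HP operator shrinks $e^{ct/n}$ by a factor of about $\mu c^4/(1+\mu c^4)$ at each pass. The lemma is stated for $c^2\le\log(m\wedge n)$, but the factor suggests that $m\gg c^4$ passes should be enough for much larger $c$.

This paper determines what is needed for the finite-sample filter. We work in the mildly explosive range of Phillips and Magdalinos (2007), where $\gamma=\log\rho\to0$ and $c=n\gamma\to\infty$. This is a standard model for bubbles (Phillips, Wu and Yu, 2011). We fix $r\in(0,1)$ and call the filter consistent if $\hat f_t/f_t\to_p1$ uniformly over $t\ge rn$. There are four findings.

1. For penalties $\lambda=O(n^4)$ there is a transition at $\lambda\gamma^4=1/16$. Below it, consistency holds exactly when $m/(\lambda\gamma^4)\to\infty$, as the shrinkage factor suggests. Above it, the error is at least exponential in $m/(\lambda\gamma^4)$ until $m$ reaches an explicit threshold, and tends to zero beyond that threshold.
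2. For $\lambda=\mu n^4$ the threshold is asymptotic to $\kappa\mu(1-r)c^5$, where $\kappa=4^4(1+\sqrt5)^5/5^5\approx29.07$.
3. At that penalty, consistent boosting needs order $\min(c^{5/4},n)$ degrees of freedom. One HP pass with a smaller penalty needs only slightly more than $c$. So the link between raising $m$ and lowering $\lambda$, discussed by PS and MPS, breaks down for these trends.
4. At that penalty, and for $c$ between two powers of $n$ with exponents in $(0,1)$, the uncapped BIC rule of PS changes from consistent to inconsistent at an explicit multiple of $c=(n/\log n)^{2/5}$.

The closest earlier analysis is that of Sakarya and de Jong (2020). They study a single HP pass with fixed penalty, including its end effects and its failure on a fixed exponential trend. Exact weights for a single pass are given by de Jong and Sakarya (2016) and Cornea-Madeira (2017), and the related boundary bias of smoothing splines goes back to Rice and Rosenblatt (1983). For a different iterated filter, Cicone and Dell'Acqua (2018) observe that boundary errors spread inward and give a computable estimate of them. To our knowledge, no threshold linking the number of passes to an explosive root has been obtained before.

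Our tools are classical. We use Cauchy integrals over sectors (Haase, 2006) and the saddle point analysis of travelling wave packets familiar from convective instability (Huerre and Monkewitz, 1990).

Section 2 describes the effect of finite-sample boosting on an exponential function. Section 3 applies that description, and Section 4 concludes. Proofs are in the Appendix.

## 2 End effects of the boosted HP filter

Let $D_n'$ be the $(n-2)\times n$ second difference matrix, and put $A=D_nD_n'$. The HP smoother is $S=(I_n+\lambda A)^{-1}$. Its residual matrix and the bHP trend are
$$R=I_n-S=H(A),\qquad H(z)=\frac{\lambda z}{1+\lambda z},\qquad \hat f^{(m)}=x-R^mx .$$
Throughout, $0<\lambda\le\bar\mu n^4$ for a constant $\bar\mu$.

### 2.1 A rate function

For $\pi/10<\varphi\le\pi/6$ put
$$s=\Big(-\frac{\cos\varphi}{\cos5\varphi}\Big)^{1/4},\qquad \chi=\frac{\sin4\varphi}{\cos\varphi},\qquad \theta=\chi s^5 .\tag{1}$$
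Then $\zeta=se^{i\varphi}$ solves $\zeta^5+\zeta=i\theta$. Each $\theta\ge1$ comes from exactly one $\varphi$, so we may define
$$\Lambda(\theta)=s\sin\varphi+\frac\theta4\log\chi .$$
By Lemma A.4, $\Lambda$ is continuous and strictly increasing, with
$$\Lambda(1)=\frac12,\qquad \Lambda(\theta)\sim\Big(\frac{\theta}{4\kappa}\Big)^{1/5}\ \ (\theta\to\infty),\qquad \kappa=\frac{4^4(1+\sqrt5)^5}{5^5}.\tag{2}$$

### 2.2 Boosting an exponential function

Let $0<\gamma\le1$, $p_t=e^{\gamma(t-n)}$ and $g=2\sinh(\gamma/2)$. The doubly infinite residual operator multiplies $p$ by $H(g^4)$. In a finite sample each end of the data contributes a further term.

**Lemma 1.** *There is a decomposition*
$$(R^mp)_t=H(g^4)^mp_t+W_+(m,n-t)+p_1W_-(m,t-1)+V_t ,\tag{3}$$
*in which $W_\pm$ are uniformly bounded and depend on $(\lambda,\gamma)$ but not otherwise on $n$, with the following properties. Take any sequence of parameters and integers $d$ such that*
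$$\limsup\frac dn<1,\qquad \theta:=\frac{4m\lambda^{1/4}}d\ge1,\qquad \frac m{\lambda d}\to0,\qquad\frac{md^4}\lambda\to\infty .$$
*Put $L=d\lambda^{-1/4}\Lambda(\theta)$. Then $L\to\infty$, and:*

*(a) $|W_\pm(m,d)|\le e^{-(1-o(1))L}$, and eventually $\max_t|V_t|\le e^{-(1+\eta)L}$ for some $\eta>0$.*

*(b) If also $\log(\gamma d)=o(L)$, there are integers $d'\le d$ with $d'\sim d$ and $|W_+(m,d')|=e^{-(1+o(1))L}$.*

The shift from $d$ to $d'$ is needed because $W_+$ oscillates.

**Remark 1.** The mechanism can be described informally. A sequence $e^{(\gamma+i\omega)t}$ with small exponent is multiplied at each pass by about $H((\gamma+i\omega)^4)$. MPS consider exponents whose fourth power is nonnegative, and for these $0\le H<1$. Cutting the series off at $t=n$ excites other exponents as well. The real part of $(\gamma+i\omega)^4$ can be as low as $-8\gamma^4$, and $|H(z)|>1$ whenever $\operatorname{Re}\lambda z<-1/2$. So some oscillations are amplified relative to the trend once $16\lambda\gamma^4>1$.

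## 3 Applications

### 3.1 Local unit roots

Even for fixed $c$, the end effect dominates the geometric term in (3) well inside the sample.

**Proposition 1.** *Let $\lambda=\mu n^4$ and $\gamma=c/n$, with $\mu,c>0$ fixed, and let $1/2<r<1$. If $m,n\to\infty$ with $m=o(n^5)$, then*
$$\log\max_{n/2\le t\le rn}|(R^mp)_t|\sim-\Big(\frac{(1-r)^4m}{\kappa\mu}\Big)^{1/5}.$$

The residual still vanishes, in agreement with the consistency theorem of MPS. But its logarithm has order $m^{1/5}$ rather than $m$, and the leading constant does not depend on $c$.

### 3.2 Mildly explosive processes

**Assumption E.** The data are $x_t=f_t+\psi_t$, where $\sup_{n,t}E\psi_t^2<\infty$ and
$$f_t=e^\gamma f_{t-1}+u_t,\qquad f_0=0,\qquad\gamma\to0,\qquad c:=n\gamma\to\infty .$$
Here $u_t=\sum_{j\ge0}\pi_j\varepsilon_{t-j}$, with $\sum j|\pi_j|<\infty$ and $\sum\pi_j\ne0$. The $\varepsilon_t$ are i.i.d. with mean zero and finite positive variance.

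Fix $r\in(0,1)$ and define
$$\mathcal E_r(m)=\max_{rn\le t\le n}\big|\hat f_t^{(m)}/f_t-1\big| .$$
On these dates $|f_t|$ has exact order $\gamma^{-1/2}e^{\gamma t}$ in probability. For fixed $c$ that scale has order $\sqrt n$, the normalization in MPS. The requirement $\mathcal E_r\to_p0$ is a weak one, since the unfiltered data meet it.

Put $\ell=\lambda\gamma^4$. For $\ell>1/16$ define
$$\tau(\ell)=\frac{\Lambda^{-1}(\ell^{1/4})}{4\ell^{1/4}},\qquad m^*=(1-r)\,c\,\tau(\ell).$$
By (2), $\tau(\ell)\to1/2$ as $\ell\downarrow1/16$, and $\tau(\ell)\sim\kappa\ell$ as $\ell\to\infty$.

**Theorem 1.** *Suppose that Assumption E holds and $\lambda\le\bar\mu n^4$.*

*(a) If $\limsup\ell<1/16$, a deterministic sequence $m$ satisfies $\mathcal E_r(m)\to_p0$ if and only if $m/\ell\to\infty$.*

*(b) If $\liminf\ell>1/16$, then for every $\epsilon\in(0,1)$,*
$$\sup_{m\ge(1+\epsilon)m^*}\mathcal E_r(m)\to_p0 .$$
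*Moreover, there is $\eta>0$ such that, with probability tending to one,*
$$\mathcal E_r(m)\ge\eta\exp(\eta m/\ell)\qquad\text{for all }1\le m\le(1-\epsilon)m^* .$$

The bounds in (b) hold simultaneously in $m$, so they apply to any stopping rule. The penalty used by MPS gives $\ell=\mu c^4\to\infty$, with the following consequence.

**Corollary 1.** *Under Assumption E with $\lambda=\mu n^4$, Theorem 1(b) holds with $m^*$ replaced by $\kappa\mu(1-r)c^5$.*

Thus, for $c^4\ll m\ll c^5$, the shrinkage factor $H(g^4)^m$ tends to zero while the relative error of the filter tends to infinity.

**Example 1.** Further boosting can spoil a consistent estimate. Under Assumption E, let $\ell\to\ell_0\in(1/16,1/10]$. Consider the largest relative error over $rn\le t\le r'n$, where $r<r'<1$. For each sufficiently small $\epsilon>0$, this error

- tends to zero in probability if $m\to\infty$ and $m=o(c)$;
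- tends to infinity in probability if $m=\lfloor(1-\epsilon)m^*\rfloor$;
- tends to zero in probability again if $m\ge(1+\epsilon)m^*$.

**Remark 2.** For $\lambda=1600$, the equation $\ell=1/16$ gives $\gamma\approx0.079$, a doubling time of about nine quarters. This indicates the scale only, because Theorem 1 is asymptotic.

### 3.3 More iterations or a smaller penalty

Let $\mathrm{df}(m)=\operatorname{tr}(I_n-R^m)$ be the degrees of freedom of the fitted trend.

**Theorem 2.** *Suppose that Assumption E holds. In (a) and (b), let $\lambda=\mu n^4$ and let $\hat m$ be any stopping rule with $\mathcal E_r(\hat m)\to_p0$.*

*(a) If $c=o(n^{4/5})$, then*
$$\mathrm{df}(\hat m)\ge(1-o_p(1))\,\frac{\Gamma(3/4)}\pi\,[\kappa(1-r)]^{1/4}c^{5/4},$$
*and some deterministic consistent rule attains this bound. For any $c$, there is $\eta>0$ such that $\mathrm{df}(\hat m)\ge\eta\min(c^{5/4},n)$ with probability tending to one.*

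*(b) If $c/n^{4/5}\to\infty$, the spectral norm of $R^{\hat m}$ tends to zero in probability. In particular $\mathrm{df}(\hat m)/n\to_p1$.*

*(c) For any $K_n\to\infty$, one HP pass with $\lambda=(K_n\gamma)^{-4}$ has $\mathcal E_r(1)\to_p0$ and $\mathrm{df}(1)=O(K_nc)$.*

In case (b), $\|R^{\hat m}\psi\|=o_p(1)\|\psi\|$, so the fitted trend absorbs the whole cycle. Part (c) shows that the data do not force this outcome, since $K_n$ can always be chosen with $K_nc=o(n)$.

### 3.4 The BIC stopping rule

PS and MPS choose $m$ by minimizing
$$IC(m)=\frac{\|R^mx\|^2}{\|Rx\|^2}+\log n\,\frac{\mathrm{df}(m)}{\operatorname{tr}R}.$$
Let $\hat m_{\rm BIC}$ minimize this over all $m\ge1$. Define
$$K_0=\frac{5\,\Gamma(5/4)}{2^{1/4}\,\Gamma(3/4)},\qquad c^*=\Big(\frac{K_0^2}{\kappa^3(1-r)^3}\Big)^{1/5}\Big(\frac n{\log n}\Big)^{2/5}.$$

**Theorem 3.** *Suppose that Assumption E holds, $\lambda=\mu n^4$, and $n^\epsilon\le c\le n^{1-\epsilon}$ for some $\epsilon>0$. Then*
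$$\hat m_{\rm BIC}/m^*=(1+o_p(1))\,(c^*/c)^{5/3}.$$
*Consequently $\mathcal E_r(\hat m_{\rm BIC})\to_p0$ if $\limsup c/c^*<1$, and $\mathcal E_r(\hat m_{\rm BIC})\to_p\infty$ if $\liminf c/c^*>1$.*

For $\lambda=\mu n^4$ and roots $\exp(n^{-\alpha})$, the results can be summarized as follows.

| Range of $\alpha$ | Behavior of bHP |
|---|---|
| $3/5<\alpha<1$ | BIC stopping is consistent. |
| $1/5<\alpha\le3/5$ | BIC stopping fails, but some consistent rule has $\mathrm{df}=o(n)$. |
| $0<\alpha<1/5$ | Every consistent rule assigns the whole cycle to the trend. |

## 4 Conclusion

On a mildly explosive trend, boosting has to remove the trend and also the disturbance created at the end of the sample. Once $\lambda\gamma^4$ stays above $1/16$, the second task sets the number of passes. Under $\lambda=\mu n^4$ this gives the fifth-power threshold and the limits $\alpha=3/5$ and $\alpha=1/5$ above.

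We have not treated the critical cases $\ell\to1/16$ and $m\sim m^*$, fixed explosive roots, or bubbles that collapse within the sample. The results concern series filtered in levels, and we make no claim about the accuracy of the constants in small samples.

## References

Biswas, E., F. Sabzikar, and P. C. B. Phillips (2022). Boosting the HP filter for trending time series with long range dependence. Cowles Foundation Discussion Paper 2347.

Bühlmann, P. and B. Yu (2003). Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association* 98, 324–339.

Cicone, A. and P. Dell'Acqua (2018). Study of boundary conditions in the Iterative Filtering method for the decomposition of nonstationary signals. arXiv:1811.07610.

Cornea-Madeira, A. (2017). The explicit formula for the Hodrick–Prescott filter in a finite sample. *Review of Economics and Statistics* 99, 314–318.

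de Jong, R. M. and N. Sakarya (2016). The econometrics of the Hodrick–Prescott filter. *Review of Economics and Statistics* 98, 310–317.

Haase, M. (2006). *The Functional Calculus for Sectorial Operators*. Birkhäuser.

Hodrick, R. J. and E. C. Prescott (1997). Postwar U.S. business cycles: an empirical investigation. *Journal of Money, Credit and Banking* 29, 1–16.

Huerre, P. and P. A. Monkewitz (1990). Local and global instabilities in spatially developing flows. *Annual Review of Fluid Mechanics* 22, 473–537.

Mei, Z., P. C. B. Phillips, and Z. Shi (2022). The boosted HP filter is more general than you might think. arXiv:2209.09810.

Phillips, P. C. B. and S. Jin (2021). Business cycles, trend elimination, and the HP filter. *International Economic Review* 62, 469–520.

Phillips, P. C. B. and T. Magdalinos (2007). Limit theory for moderate deviations from a unit root. *Journal of Econometrics* 136, 115–130.

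Phillips, P. C. B. and Z. Shi (2021). Boosting: why you can use the HP filter. *International Economic Review* 62, 521–570.

Phillips, P. C. B. and V. Solo (1992). Asymptotics for linear processes. *Annals of Statistics* 20, 971–1001.

Phillips, P. C. B., Y. Wu, and J. Yu (2011). Explosive behavior in the 1990s Nasdaq: when did exuberance escalate asset values? *International Economic Review* 52, 201–226.

Rice, J. and M. Rosenblatt (1983). Smoothing splines: regression, derivatives and deconvolution. *Annals of Statistics* 11, 141–156.

Sakarya, N. and R. M. de Jong (2020). A property of the Hodrick–Prescott filter and its application. *Econometric Theory* 36, 840–870.

## Appendix A: Proofs

The positive constants $C$ and $\eta$ may change from line to line and do not depend on $n$, $m$ or the date. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. We take $n\ge4$ and put $\delta^2y_t=y_{t+1}-2y_t+y_{t-1}$.

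### A.1 Preparatory results

Write $z=w^4$, with $\omega=|w|>0$ and $\pi/11\le\arg w\le\pi/4$. Define
$$a=2\operatorname{arsinh}(w/2),\qquad b=2\operatorname{arsinh}(-iw/2),\qquad\beta=\operatorname{Re}b .$$
Then $\delta^2$ multiplies $e^{\pm at}$ by $w^2$ and multiplies $e^{\pm bt}$ by $-w^2$. The identities
$$4\cosh(\operatorname{Re}a)=\omega^2+|w^2+4|,\qquad4\cosh\beta=\omega^2+|w^2-4|$$
show that $\operatorname{Re}a\ge\beta>0$, and that $\beta$ is nondecreasing along rays from the origin.

As $\omega\to0$ we have $a=w+O(\omega^3)$ and $b=-iw+O(\omega^3)$. As $\omega\to\infty$ we have $e^a\sim w^2$ and $e^b\sim-w^2$. Compactness in between gives
$$\begin{gathered}\beta\ge(\omega\wedge1)/C,\qquad|1-e^{-a}|+|1-e^{-b}|\le C(\omega\wedge1),\\ |e^a-1|\asymp|e^b-1|\asymp|e^a-e^b|\asymp|\sinh a|\asymp|\sinh b|\asymp\omega+\omega^2 .\end{gathered}\tag{A.1}$$
Also, $H^{-1}=1+1/(\lambda z)$ and $\cos(2\pi/5)>1/4$. Hence, for $|\arg z|\le2\pi/5$ and real $m\ge1$,
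$$|H(z)|^m\le\Big(1+\frac1{4\lambda|z|}\Big)^{-m}\le\min\Big(1,\frac{4\lambda|z|}m\Big).\tag{A.2}$$

**Lemma A.1.** *Let $y$ be a sequence on $\mathbb Z$ with $(z-\delta^4)y_t=h_t$ for $1\le t\le n$, and put $q=\delta^2y$. Suppose that $|q_1|,|q_n|\le B$ and $|q_1-q_0|,|q_{n+1}-q_n|\le\omega B$. Then, on $1\le t\le n$,*
$$\|y-(z-A)^{-1}h\|_\infty\le CB\omega^{-2}\big(1+(n\omega)^{-2}\big).$$

*Proof.* For every $v\in\mathbb C^n$ and every integer $3\le J\le n$,
$$\|v\|_\infty+J\|\Delta v\|_\infty\le C\big(J^{-1/2}\|v\|+J^{3/2}\|D_n'v\|\big).\tag{A.3}$$
To see this, take a block of $J$ dates and subtract the linear sequence through the first two values. The remainder is at most $J^{3/2}\|D_n'v\|$, and its differences are at most $J^{1/2}\|D_n'v\|$. For a linear sequence on the block, (A.3) is immediate.

Now let $v=y-(z-A)^{-1}h$. The vector $(z-A)v=\delta^4y-Ay$ vanishes except at $t=1,2,n-1,n$, where its entries are
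$$q_0-2q_1,\qquad q_1,\qquad q_n,\qquad q_{n+1}-2q_n .$$
If $\omega\ge1$, the claim follows from $\|(z-A)^{-1}\|\le C\omega^{-4}$.

If $\omega<1$, take $J=\min(n,\lceil2/\omega\rceil)$, so that $J\omega\le3$. Let $\mathcal N$ be the left side of (A.3). Since $\arg z$ is bounded away from zero,
$$J\omega^4\mathcal N^2\le C\big(\omega^4\|v\|^2+\|D_n'v\|^2\big)\le C|v^*(z-A)v| .$$
The left end contributes $(q_0-q_1)\bar v_1+q_1(\bar v_2-\bar v_1)$ to the last inner product, and the right end is symmetric. So the right side is at most $CB\mathcal N/J$. Hence $\mathcal N\le CB\omega^{-2}(J\omega)^{-2}$. ∎

**Lemma A.2.** *For all $m\ge1$, $\|R^m\|_\infty\le C$.*

*Proof.* Extend $h\in\mathbb C^n$, with $\|h\|_\infty\le1$, by zero. Let $y^a$ and $y^b$ be its convolutions with $e^{-a|t|}/(2\sinh a)$ and $e^{-b|t|}/(2\sinh b)$. Then $y=(y^a-y^b)/(2w^2)$ satisfies $(z-\delta^4)y=h$ and $\delta^2y=(y^a+y^b)/2$.

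By (A.1), $y^a$ and $y^b$ are bounded by $C\omega^{-2}$, and their differences by $C\omega^{-1}$. Lemma A.1 therefore gives
$$\|(z-A)^{-1}\|_\infty\le C\omega^{-4}\big(1+(n\omega)^{-2}\big).$$
Put $k=(m/\lambda)^{1/4}$, so that $nk\ge1/C$. Taking $z=-k^4$ shows that $\|A(A+k^4)^{-1}\|_\infty\le C$.

Let $G(z)=H(z)^m-z/(z+k^4)$. On $|\arg z|\le2\pi/5$, (A.2) and $|1-H^m|\le m|1-H|$ give $|G|\le C\min(\omega/k,k/\omega)^4$. Cauchy's formula on the boundary of this sector is valid also at the eigenvalue zero, because $G(0)=0$. It gives
$$\|G(A)\|_\infty\le C\int_0^\infty\min(\omega/k,k/\omega)^4\big(1+(n\omega)^{-2}\big)\frac{d\omega}\omega\le C.\qquad∎$$

Call a contour $\mathcal C$, oriented towards infinity, *admissible* if it is one of the following:

- a ray $\mathcal C_\varphi=\{\arg z=4\varphi\}$ with $\pi/11\le\varphi\le\pi/5$;
- a half-line $\{\operatorname{Re}z=-x_0,\ \operatorname{Im}z\ge0\}$ with $8\gamma^4\le x_0\le0.95/\lambda$.

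On these contours $|H|\le C\min(1,\lambda\omega^4)$ and $|z-g^4|\asymp(\gamma+\omega)^4$. The measure
$$d\nu=\gamma^2\omega^{-3}(\gamma+\omega)^{-3}|dz|$$
has mass at most $C$ on each of them. On a ray it equals $4\gamma^2(\gamma+\omega)^{-3}d\omega$.

Define
$$P_\pm=\frac{e^{\pm\gamma}-e^b}{e^a-e^b},\qquad Q_\pm=\frac{e^a-e^{\pm\gamma}}{e^a-e^b},\qquad Y_\pm(d)=\frac{g^2}{w^2}\big(P_\pm e^{-ad}-Q_\pm e^{-bd}\big),$$
$$W_\pm(m,d)=\frac1\pi\operatorname{Im}\int_{\mathcal C}\frac{H(z)^mY_\pm(d)}{z-g^4}\,dz\qquad(d\ge0).\tag{A.4}$$

**Lemma A.3.** *The value (A.4) is the same for all admissible contours. For each of them, $W_\pm$ and the remainder $V_t$ defined by (3) satisfy*
$$|W_\pm(m,d)|\le C\int_{\mathcal C}|H|^me^{-\beta d}\,d\nu,\qquad|V_t|\le C\int_{\mathcal C}|H|^{m-1}e^{-\beta(n-1)}\,d\nu .$$

*Proof.* By (A.1), $|P_\pm|+|Q_\pm|\le C(1+\gamma/\omega)$, which gives the first bound.

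The integrand in (A.4) is analytic between admissible contours, tends to zero at the origin, and is $O(|z|^{-3/2})$ at infinity. It is real on $(-1/\lambda,0)$, where $b=\bar a$, $Q_\pm=\overline{P_\pm}$ and $w^2$ is imaginary. Cauchy's theorem gives independence of the contour.

Let $y_t=p_t-Y_+(n-t)-p_1Y_-(t-1)$ on $\mathbb Z$. Then $(z-\delta^4)y=(z-g^4)p$. The coefficients were chosen so that
$$\delta^2Y_\pm(d)=g^2\big(P_\pm e^{-ad}+Q_\pm e^{-bd}\big)$$
equals $g^2e^{\mp\gamma d}$ at $d=0$ and $d=-1$. So at $t=0,1,n,n+1$, only the term from the opposite end survives in $\delta^2y_t$.

Lemma A.1 therefore applies with $B=C\gamma^2(1+\gamma/\omega)e^{-\beta(n-1)}$. It gives
$$(z-g^4)(z-A)^{-1}p=y-v,\qquad\|v\|_\infty\le CB\omega^{-2}\big(1+(n\omega)^{-2}\big).$$
Cauchy's formula on $\mathcal C$ and its complex conjugate yields
$$R^mp-H(g^4)^mp=-\frac1\pi\operatorname{Im}\int_{\mathcal C}H^m\Big[(z-A)^{-1}p-\frac p{z-g^4}\Big]dz .$$
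Substitution gives $V_t=\pi^{-1}\operatorname{Im}\int_{\mathcal C}H^mv_t\,(z-g^4)^{-1}dz$. Finally, $|H|(1+(n\omega)^{-2})\le C$ because $\lambda\le\bar\mu n^4$. ∎

With $\xi=s^{-4}\in(0,1]$, define
$$F_\varphi(u)=iu-\frac\chi{4\xi}\log(1+\xi u^{-4}).$$
This family extends continuously to $\varphi=\pi/10$, where $\xi=0$, $\chi=1$ and $F_\varphi(u)=iu-u^{-4}/4$.

**Lemma A.4.** *(a) The map $\varphi\mapsto\theta$ is a decreasing bijection onto $[1,\infty)$. The function $\Lambda$ is strictly increasing and satisfies (2).*

*(b) For $\pi/10\le\varphi\le\pi/6$, $F_\varphi'(e^{i\varphi})=0$. The function $\sigma\mapsto\operatorname{Re}F_\varphi(\sigma e^{i\varphi})$ increases strictly on $(0,1]$, decreases strictly on $[1,\infty)$, and has negative second derivative at $1$.*

*(c) Let $m,d>0$ be real, with $\theta=4m\lambda^{1/4}/d\ge1$. Take $\varphi$ and $s$ from (1), and put $\omega_*=s\lambda^{-1/4}$ and $L=d\lambda^{-1/4}\Lambda(\theta)$. If $\omega_*\le1/C$, then*
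$$\sup_{\mathcal C_\varphi}|H|^me^{-\beta d}\le\exp\{-(1-C\omega_*^2)L\}.$$

*Proof.* **Part (a).** Differentiating the quintic in $\varphi$ gives $(5\zeta^4+1)\zeta'=i\theta'$. The left side is nonzero, because $\zeta^4$ is not real and $\zeta'\neq0$. Also $\theta=1$ at $\varphi=\pi/6$, and $\theta\to\infty$ as $\varphi\downarrow\pi/10$. This proves the first claim.

Next, $\chi=4\sin\varphi-8\sin^3\varphi$ is strictly concave in $\sin\varphi$ and equals $1$ at both ends of the range. So $\chi>1$ in between. Since $|1+\zeta^{-4}|=\chi$,
$$\Lambda=-\operatorname{Re}\big[i\zeta-(\theta/4)\log(1+\zeta^{-4})\big].$$
The bracket is stationary in $\zeta$, so $\Lambda'(\theta)=\frac14\log\chi>0$ for $\theta>1$.

As $\theta\to\infty$, we have $s\sim\theta^{1/5}$ and
$$\Lambda\sim s\sin\frac\pi{10}+\frac s4\cos\frac{2\pi}5=\frac54\,s\sin\frac\pi{10}.$$
Since $\sin(\pi/10)=1/(1+\sqrt5)$, this gives (2).

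**Part (b).** We have $F_\varphi'(u)=i+\chi/(u^5+\xi u)$, which vanishes at $e^{i\varphi}$ by (1). Moreover,
$$\frac d{d\sigma}\operatorname{Re}F_\varphi(\sigma e^{i\varphi})=-\sin\varphi+\frac\chi\sigma\operatorname{Re}\frac1{\xi+\sigma^4e^{4i\varphi}} .$$
The set $\{y:\operatorname{Re}(1/y)>\sin\varphi/\chi\}$ is the open disc with diameter $(0,\chi/\sin\varphi)$. The half-line $\xi+\sigma^4e^{4i\varphi}$ starts in the closure of this disc and meets its boundary at $\sigma=1$. It is therefore inside for $0<\sigma<1$ and outside for $\sigma>1$, which gives the sign of the derivative.

The second derivative at $1$ is $(5\cos6\varphi+\xi\cos2\varphi)/\chi$. It is negative because $5\cos6\varphi<-3/2$.

**Part (c).** Put $N=\omega_*d$ and $w=\omega_*u$. Then
$$H^me^{-bd}=e^{N\tilde F(u)},\qquad\tilde F(u)=-\frac{b(\omega_*u)}{\omega_*}-\frac\chi{4\xi}\log(1+\xi u^{-4}).\tag{A.5}$$
For bounded $u$, $\tilde F=F_\varphi+O(\omega_*^2)$. Also $\operatorname{Re}F_\varphi(e^{i\varphi})=-L/N$, and $L/N=\Lambda/s\asymp1$.

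Choose a large constant $\sigma_0$. For $|u|\ge\sigma_0$ and small $\omega_*$, the monotonicity of $\beta$ along rays gives
$$\operatorname{Re}\tilde F(u)\le1-\sigma_0/5\le-L/N-1.\tag{A.6}$$
Part (b) handles $|u|\le\sigma_0$. ∎

**Proof of Lemma 1.** Boundedness of $W_\pm$ follows from Lemma A.3 on $\mathcal C_{\pi/10}$ and (A.2). In the notation of Lemma A.4,
$$\omega_*^5=\frac{4m}{\chi\lambda d}\to0,\qquad N^5=\frac{4md^4}{\chi\lambda}\to\infty,\qquad L\asymp N,\qquad m=\frac{\chi s^4N}4\to\infty .$$
The upper bound for $W_\pm$ now follows from Lemmas A.3 and A.4(c).

*The contour.* For the remaining claims it suffices to treat subsequences along which $\varphi\to\varphi_0\in[\pi/10,\pi/6]$. Then $\tilde F\to F:=F_{\varphi_0}$ locally uniformly in the sector $\pi/11<\arg u<\pi/5$. By Hurwitz's theorem, $\tilde F'$ has a zero $u_n\to u_0=e^{i\varphi_0}$. We integrate along the ray through $w_n=\omega_*u_n$. For large $n$,
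$$\operatorname{Re}\{\tilde F(\sigma u_n)-\tilde F(u_n)\}\le-\eta\min\{(\sigma-1)^2,1\}\qquad(\sigma>0).\tag{A.7}$$

Near $\sigma=1$, (A.7) follows from Taylor's theorem and Lemma A.4(b). On compact subsets of $(0,\infty)$ away from $1$, it follows from the same lemma and uniform convergence. For large $\sigma$ it follows from (A.6).

As $\sigma\to0$, $\operatorname{Re}\tilde F\to-\infty$ uniformly in large $n$. This is clear if $\xi$ has a positive limit. If instead $\varphi_0=\pi/10$, use $\xi^{-1}\log|1+\xi u^{-4}|\ge\log(1+|u|^{-4}/4)$.

*The remainder.* We have
$$|H|^{m-1}e^{-\beta(n-1)}\le\big(|H|^me^{-\beta d}\big)^{1-1/m}e^{-\beta(n-1-d)} .$$
Near $\sigma=1$ the last factor is at most $e^{-\eta N}$, because $\limsup d/n<1$. Elsewhere (A.7) supplies such a factor. Since $N\operatorname{Re}\tilde F(u_n)\sim-L$, Lemma A.3 completes part (a).

*The lower bound.* Let $d'=d-j$ with $0\le j\le C/\omega_*$, so that $d'/d=1+O(1/N)$. Replacing $d$ by $d'$ in $H^me^{-bd}$ changes the exponent by $O(1)$ for bounded $\sigma$ and preserves (A.6).

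We have $\operatorname{Re}a\ge\beta$ everywhere, and $\operatorname{Re}a-\beta\ge\omega_*/4$ near $\sigma=1$. So the term containing $P_+$ contributes $O(e^{-(1+\eta)L})$ to $W_+(m,d')$.

The other term is $\pi^{-1}\operatorname{Im}\mathcal J_j$, where, with $w=\sigma w_n$,
$$\mathcal J_j=\int_0^\infty\mathcal A(\sigma)\,e^{bj}\,e^{N\tilde F(\sigma u_n)}d\sigma,\qquad\mathcal A(\sigma)=-\frac{4g^2w_nwQ_+}{z-g^4}.$$
In a small fixed complex disc about $\sigma=1$, the argument of $e^a-1$ is bounded away from zero. Hence $|e^a-e^\gamma|\asymp\gamma+\omega_*$ there, and
$$|\mathcal A(\sigma)|\asymp\frac{\gamma^2\omega_*}{(\gamma+\omega_*)^3}=\frac{(\gamma d)^2N}{(\gamma d+N)^3}=e^{o(L)} .$$
In that disc, $\mathcal A(\sigma)/\mathcal A(1)$ and $e^{\pm bj}$ are uniformly bounded and analytic. They are therefore equicontinuous at $1$.

By (A.7) and the finite mass of $\nu$, the integral outside a neighborhood of $1$ is $O(e^{-(1+\eta)L})$. Inside it, substitute $\sigma=1+y/\sqrt N$ and use dominated convergence. This gives
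$$\mathcal J_j=(1+o(1))\,\mathcal A(1)\,e^{b(w_n)j}\,e^{N\tilde F(u_n)}\Big(\frac{2\pi}{-Nu_0^2F''(u_0)}\Big)^{1/2},$$
so that $|\mathcal J_j|=e^{-(1+o(1))L}$.

Since $\operatorname{Im}b(w_n)\sim-\omega_*\cos\varphi_0\to0$, we can choose an integer $j\asymp1/\omega_*$ with $j\operatorname{Im}b(w_n)\to-\pi/2$. The arguments of $\mathcal J_0$ and $\mathcal J_j$ then differ by $\pi/2+o(1)$. At least one of the two satisfies $|\operatorname{Im}\mathcal J|\ge|\mathcal J|/2$, which proves part (b). ∎

### A.2 Main results

**Proof of Proposition 1.** Suppose that $d/n$ stays in a compact subset of $(0,1)$. Then all conditions of Lemma 1 hold and $\theta\to\infty$, so $L\sim(m(d/n)^4/\kappa\mu)^{1/5}$ by (2). The first term in (3) is $O(e^{-\eta m})$.

For $n/2\le t\le rn$, both distances $n-t$ and $t-1$ are eventually at least $(1-r)n$. Lemma 1(a) gives the upper bound.

For the lower bound, take $1/2<r'<r$ and apply Lemma 1(b) with $d=\lfloor(1-r')n\rfloor$. At the date $n-d'$, the terms $W_-$ and $V_t$ are negligible by Lemma 1(a), since $r'>1-r'$. Now let $r'\uparrow r$. ∎

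**Proof of Theorem 1.**

*Step 1: reduction to an exponential function.* Write $f_t=Ze^{\gamma t}-\tilde f_t$, where
$$Z=\sum_{j=1}^ne^{-\gamma j}u_j,\qquad\tilde f_t=\sum_{j=t+1}^ne^{-\gamma(j-t)}u_j .$$
The Beveridge–Nelson decomposition (Phillips and Solo, 1992) writes $u_t=(\sum_j\pi_j)\varepsilon_t-\Delta\tilde\varepsilon_t$, with $\tilde\varepsilon_t$ stationary and square integrable. Summation by parts shows that the second term contributes $O_p(1)$ to $Z$. By the Lindeberg theorem, $\sqrt\gamma Z$ has a nondegenerate normal limit.

Summation by parts and Doob's inequality, applied at each lag, give
$$\|\tilde f\|_\infty\le2\max_{t\le n}\Big|\sum_{j\le t}u_j\Big|=O_p(\sqrt n).$$
Also $\|\psi\|_\infty=O_p(\sqrt n)$. Hence
$$x=Ze^cp+(\psi-\tilde f),\qquad\|\psi-\tilde f\|_\infty=O_p(\sqrt n).\tag{A.8}$$
Now $\sqrt n/(|Z|e^{rc})=O_p(\sqrt c\,e^{-rc})=o_p(1)$. So Lemma A.2 gives, uniformly in $m$,
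$$\mathcal E_r(m)=(1+o_p(1))\,T(m)+o_p(1),\qquad T(m):=\max_{t\ge rn}\frac{|(R^mp)_t|}{p_t}.$$
It suffices to prove the claims for $T$. For $0\le d=n-t\le\bar d:=(1-r)n$, (3) gives
$$\frac{(R^mp)_t}{p_t}=H(g^4)^m+e^{\gamma d}\{W_+(m,d)+V_t\}+O(e^{-rc}).\tag{A.9}$$

*Step 2: a sufficient condition.* Let $U(d)=|W_+(m,d)|+|V_{n-d}|$, and suppose that $m/\ell\to\infty$. Then $H(g^4)^m\to0$ by (A.2).

Apply Lemma A.3 on $\mathcal C_{\pi/10}$ and substitute $\omega=\gamma\sigma$. By (A.1), (A.2), $c\to\infty$ and dominated convergence, $\sup_dU(d)\to0$. So $T(m)\to0$ provided that
$$U(d)\le Ce^{-(1+\eta)\gamma d}\qquad(1\le d\le\bar d),\tag{A.10}$$
because then $e^{\gamma d}U(d)\le CU(d)^{\eta/(1+\eta)}$. To verify (A.10) we use the bound $U(d)\le C\sup_{\mathcal C}|H|^{m-1}e^{-\beta d}$, valid on every admissible contour.

*Step 3: sufficiency in (a).* We have $z=(2\cosh b-2)^2$. Its real part is a quadratic in $\cos(\operatorname{Im}b)$, and minimizing that quadratic gives
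$$\operatorname{Re}z\ge-\frac{8\sinh^4\beta}{\cosh2\beta}\ge-8\sinh^4\beta.\tag{A.11}$$
Use the vertical contour with $x_0=8(1+2\eta)^4\gamma^4$, where $\eta$ is small enough that $\lambda x_0\le1/2$ eventually. On it $|H|\le1$, and $\beta\ge(1+\eta)\gamma$ by (A.11). This proves (A.10).

*Step 4: sufficiency in (b).* Let $\theta^*=\Lambda^{-1}(\ell^{1/4})$. Then
$$\liminf\theta^*>1,\qquad\theta^*\asymp\ell^{5/4},\qquad m^*=\tfrac14\theta^*\bar d\,\lambda^{-1/4}\asymp c\ell .$$
Take any sequence $m\ge(1+\epsilon)m^*$, so that $m/\ell\to\infty$. Put $\theta_0=(1+\epsilon/2)\theta^*$. Continuity, strict monotonicity and (2) give $\Lambda(\theta_0)\ge(1+2\eta)\ell^{1/4}$ for some $\eta>0$.

Let $\theta_1$ be the larger of $\theta_0$ and the value of $\theta$ at $\varphi=\pi/8$. For $1\le d\le\bar d$, put
$$\theta'=\min\Big\{\frac{4(m-1)\lambda^{1/4}}d,\ \theta_1\Big\},\qquad m'=\tfrac14\theta'd\lambda^{-1/4}.$$
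For large $n$, $\theta_0\le\theta'\le\theta_1$. Use the ray that corresponds to $\theta'$. Either $m'=m-1$, or $m'<m-1$ and $\varphi\le\pi/8$, in which case $|H|\le1$ on the ray. In both cases $|H|^{m-1}\le|H|^{m'}$.

Apply Lemma A.4(c) to $(m',d)$. Here $\omega_*\asymp\gamma\to0$ uniformly in $d$, and $L\ge(1+2\eta)\gamma d$. This proves (A.10). The sequence $m$ was arbitrary, so the convergence is uniform over $m\ge(1+\epsilon)m^*$.

*Step 5: if $m/\ell$ is bounded, then $\liminf T(m)>0$.* Let $y_t=\Phi(\gamma(n-t))$, where $\Phi$ is a nonzero smooth nonnegative function supported in $[1,2]$. For large $n$, $y$ vanishes near both ends of the sample, so $Ay=\delta^4y$. Hence
$$\|y\|\asymp\|p\|,\qquad\|Ay\|\le C\gamma^4\|p\|,\qquad p'Ay=g^4p'y\ge\gamma^4\|p\|^2/C .$$
Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues above $\eta\gamma^4$. Then
$$p'Ay\le\eta\gamma^4\|p\|\|y\|+\|\Pi p\|\|Ay\| .$$
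For small $\eta$ this forces $\|\Pi p\|\ge\|p\|/C$. Therefore
$$p'R^mp\ge H(\eta\gamma^4)^m\|\Pi p\|^2\ge e^{-m/(\eta\ell)}\|p\|^2/C .$$
On the other hand, splitting the sum at $t=rn$ and using $\|R^m\|\le1$ gives $p'R^mp\le(T(m)+Ce^{-(1-r)c})\|p\|^2$. The claim follows. Applied along subsequences, it completes (a).

*Step 6: the lower bound in (b).* Reduce $\epsilon$ if necessary so that $(1-\epsilon)\theta^*\ge1$ eventually. Suppose that $m\le(1-\epsilon)m^*$ and $m/\ell\to\infty$. Take
$$d=\Big\lfloor\frac{4m\lambda^{1/4}}{(1-\epsilon)\theta^*}\Big\rfloor\le\bar d .$$
Then $\gamma d\asymp m/\ell\to\infty$ and $1\le\theta\sim(1-\epsilon)\theta^*$. Also
$$\frac m{\lambda d}\asymp\gamma^5,\qquad\frac{md^4}\lambda\asymp(\gamma d)^5,\qquad\frac{\gamma d}C\le L=\gamma d\,\frac{\Lambda(\theta)}{\Lambda(\theta^*)}\le(1-\eta)\gamma d .$$
So both parts of Lemma 1 apply. Evaluating (A.9) at $d'$ gives $\liminf(\ell/m)\log T(m)>0$.

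Finally, suppose that the uniform lower bound for $T$ fails for every $\eta$. Then, along a subsequence, there are $\eta_n\to0$ and $m\le(1-\epsilon)m^*$ with $T(m)<\eta_ne^{\eta_nm/\ell}$. Along a further subsequence, $m/\ell$ either is bounded or diverges. The first case contradicts Step 5, and the second contradicts the preceding paragraph. ∎

**Proof of Example 1.** The reduction in Step 1 holds on the shorter window too. Use the vertical contour with $x_0=9\gamma^4$, which is admissible for large $n$. By (A.11), $\beta\ge1.02\gamma$ on it, so $U(d)\le C^me^{-1.02\gamma d}$. On the window, $\gamma d\ge(1-r')c$, and (A.9) gives the first claim.

For $m=\lfloor(1-\epsilon)m^*\rfloor$, the date $n-d'$ found in Step 6 is at least $rn$ and asymptotic to $rn$. It therefore lies in the window, which gives the second claim. The third follows from Theorem 1(b). ∎

**Proof of Theorem 2.** The matrix $A$ differs by a matrix of rank at most two from the circulant with eigenvalues $16\sin^4(\pi j/n)$. The function $1-H^m$ is monotone on $[0,\infty)$ with values in $[0,1]$. Eigenvalue interlacing and comparison of a sum with an integral give
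$$\mathrm{df}(m)=\frac n\pi\int_0^\pi\Big\{1-H\big(16\sin^4(y/2)\big)^m\Big\}dy+O(1).$$
With $k=(m/\lambda)^{1/4}$, the integrand is at most $C\min(1,k^4/y^4)$. So $\mathrm{df}(m)\le C(1+nk)$. Together with Theorem 1(a), this proves (c).

If $m\to\infty$, $k\to0$ and $nk\to\infty$, dominated convergence gives
$$\mathrm{df}(m)\sim\frac{nk}\pi\int_0^\infty\big(1-e^{-\sigma^{-4}}\big)d\sigma=\frac{\Gamma(3/4)}\pi\,nk.\tag{A.12}$$
By Corollary 1, for every $\epsilon>0$ a consistent rule satisfies
$$\hat m/\lambda\ge(1-\epsilon)\kappa(1-r)\,c^5/n^4$$
with probability tending to one.

Since $\mathrm{df}(m)$ is increasing, (A.12) gives the first bound in (a). It is attained by $m=\lceil(1+\epsilon_n)m^*\rceil$ with $\epsilon_n\to0$ slowly enough. The second bound in (a) follows because the integrand is at least $1/2$ for $y\le\min(k,\pi)$.

Part (b) follows from $\|A\|\le16$, which gives $\|R^m\|\le\exp\{-m/(1+16\lambda)\}$. ∎

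**Proof of Theorem 3.** Call a quantity *negligible* if it is smaller than every negative power of $n$. By (A.8) and $c\ge n^\epsilon$, the ratio $\|R^mx\|/(|Z|e^c)$ differs negligibly from $\|R^mp\|$, in probability and uniformly in $m$.

*The denominators.* We have $\lambda\|D_n'Sp\|^2\le\|p\|^2$. So (A.3) with $J=n$ gives $\|Sp\|_\infty\le Cn^{-1/2}\|p\|$. Hence
$$\|Sp\|^2\le p'Sp\le C\gamma^{-1}n^{-1/2}\|p\|\le Cc^{-1/2}\|p\|^2 ,$$
and $\|Rp\|^2\sim\|p\|^2\sim1/(2\gamma)$. Also $\operatorname{tr}R=n-\mathrm{df}(1)\sim n$.

*The residual sum of squares.* Put $k_0=(K_0\gamma^5/\log n)^{1/6}$, and suppose that $k=(m/\lambda)^{1/4}\asymp k_0$. Then $k\to0$, and eventually $k/\gamma\ge n^{\epsilon/7}$.

By (A.2), $H(g^4)^m$ is negligible, and so is $|H|^{m-1}$ on the part of $\mathcal C_{\pi/10}$ where $\omega\le\gamma$. On the rest of that ray, $e^{-\beta(n-1)}\le e^{-c/C}$. Thus $V_t$ is negligible, as is $p_1W_-$. Up to a negligible term,
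$$p'R^mp=\sum_{d\ge0}e^{-\gamma d}W_+(m,d).$$
Summing the geometric series and using $\cosh a+\cosh b=2$ gives
$$\sum_{d\ge0}e^{-\gamma d}Y_+(d)=\frac{2g^4}{w^2(e^a-e^b)(1-e^{-\gamma-a})(1-e^{-\gamma-b})}.$$
Insert this in (A.4) on $\mathcal C_{\pi/10}$. By (A.1), the range $\omega\ge1$ contributes $O(\gamma^4)$.

For $\omega<1$, put $w=ku$. By (A.1), and (A.2) with exponent $m/2$, the integrand divided by $\gamma^4k^{-5}$ is dominated by $C\min(|u|^2,|u|^{-6})$. Passing to the limit and rotating the ray to the real axis,
$$p'R^mp\sim\frac{\gamma^4}{\pi k^5}\operatorname{Im}\Big\{\frac8{1-i}\int_0^\infty e^{-u^{-4}}u^{-6}du\Big\}=\frac{\Gamma(5/4)\,\gamma^4}{\pi k^5}.$$

*Minimization.* Apply this with $2m$ in place of $m$, since $\|R^mp\|^2=p'R^{2m}p$, and use (A.12). If $k/k_0\to y\in(0,\infty)$, then
$$\frac{\pi\,IC(m)}{\Gamma(3/4)\,k_0\log n}\to_p\frac1{5y^5}+y ,$$
and the two terms converge separately.

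The first term of $IC$ is nonincreasing in $m$ and the second is nondecreasing. So the convergence is uniform for $y$ in compact subsets of $(0,\infty)$. For the same reason, with probability tending to one, a minimizer exists and every minimizer has $k/k_0$ in a fixed compact subset.

The limit has its unique minimum at $y=1$. Therefore $\hat m_{\rm BIC}/(\lambda k_0^4)\to_p1$. Dividing by $m^*\sim\kappa(1-r)\lambda n\gamma^5$ gives the stated ratio. Since $\hat m_{\rm BIC}/\ell\to_p\infty$, the two conclusions follow from Theorem 1(b). ∎
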